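# A Maximum-Principle Proof of Asymptotic Optimality for Power Control in Cache-Enabled Cooperative MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu and Lau approximated the optimal cost and the relative value function of a video streaming power control problem in closed form. Their main theorem states that the approximation becomes exact as the slot duration tends to zero. We give an elementary, one-dimensional proof. Concavity supplies two explicit barriers, and a maximum principle traps a solution of the exact Bellman equation between them. We assume their price conditions, and that the minimum of each buffer cost lies strictly below its limit at infinity. The latter condition is missing from the original statement, and we show that it is necessary. The existence of the exact solution is proved, and their uniqueness hypothesis serves only to identify it with their value function. Under the same assumptions we recover their high SNR approximation, with a corrected exponent in the error term.

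**Index Terms**—Wireless video streaming, Power control, Bellman equation, Maximum principle

## I. INTRODUCTION

Cooperative MIMO (CoMP) increases the number of users that a wireless system can serve at once, but the cooperating transmitters must hold the same data. For video traffic, a cache at a relay can provide these data. Liu and Lau [1] designed such a system and formulated its power control as an average cost Markov decision process (MDP). Their main result [1, Theorem 2] solves a first order approximation of the Bellman equation and asserts that the solution is asymptotically exact for small slot duration $\tau$. Both their power control and their cache control rest on it.

The argument in [1] passes through a verification theorem, a multidimensional approximation corollary and a decomposition lemma. The corollary shows that the approximate solution has a small residual in the exact equation, and then infers from uniqueness that the two solutions are close. The same corollary appears in [2], and the same inference in [3]. Error bounds for Taylor approximations of other MDPs are given in [4], [5]. The closest convergence theorem that we know is that of Su and Thieullen [6], which concerns deterministic periodic systems with smooth, strictly convex Hamiltonians. These results do not cover the present model, in which three difficulties arise.

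- **Dependence on the Slot Duration:** The exact equation changes with $\tau$. Uniqueness for each $\tau$ does not turn a small residual into a small error.
- **Unbounded Queues:** The approximate equation has a continuum of solutions with different average costs (Remark 2), as is common on unbounded domains [7]. A proof must use a property that selects the right one.
- **Unknown Regularity:** The exact value function is not known in advance to exist or to be differentiable.

In this paper, we handle all three with one comparison for a single user. The approximate equation is concave in the slope of the value function. Moving the slope toward or away from the peak therefore gives strict inequalities everywhere except at the preferred queue length. Consequently, the error, penalized by a small explicit function, can have its extrema only near that queue length, where a Lipschitz bound controls it. Only explicit functions are Taylor expanded, and no result from MDP theory or from [1] is used. The simplification lies in this structure. The written proof is longer than the outline in [1], which leaves the three points above open.

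The tools are classical. Mixing a solution with a strict subsolution is Ishii's device [8], and combining monotonicity with consistency is the method of Barles and Souganidis [9]. We construct the solution by vanishing discount with a Lipschitz bound, as in [6], using Browder's anchored contraction [10]. Stability follows from Hajek's drift argument [11].

*Notations:* $\|\cdot\|$ is the supremum norm on $[0,\infty)$, $x^+=\max(x,0)$, and $E_1(z)=\int_z^\infty e^{-t}t^{-1}dt$. Terms $o(1)$ refer to $\tau\to0$.

## II. SYSTEM MODEL

This section recalls the part of the model of [1] that the theorem involves.

### A. Cache-Enabled Opportunistic CoMP

A base station and a relay, each with $M$ antennas, serve $2M$ users. User $k$ requests file $\pi_k$, and $\mathbf q\in[0,1]^L$ is the cache control vector. In each slot, with probability $q_{\min}=\min_k q_{\pi_k}$, the two stations jointly serve all users. Otherwise the base station serves $M$ users chosen uniformly at random. The channel coefficients are i.i.d. $\mathcal{CN}(0,1)$ and independent of these choices. Different slots are independent.

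Zero-forcing beamforming is used. The unit beamforming vector of a served user is determined, up to phase, by the channels of the other served users. Hence the power gain $g_k$ is exponential with mean one if user $k$ is served, which has probability
$$\xi=(1+q_{\min})/2\in[1/2,1],$$
and $g_k=0$ otherwise. Power $p\ge0$ at gain $g$ gives the rate
$$r(g,p)=b\ln(1+gp),\qquad b=B_W/\ln2, \tag{1}$$
where $B_W$ is the bandwidth.

### B. Queue Dynamics

In one slot, the playback queue $Q_k\ge 0$ moves to
$$Q_k'=Q_k+\tau\big(r(g_k,p_k)-\mu(Q_k)\big),\qquad \mu(x)=\mu_0\min(x/W_L,1), \tag{2}$$
where $0<\mu_0\tau<W_L$. Interruption and overflow are charged through
$$c_k(x)=\beta_ke^{-\alpha(x-W_L)^+}+\gamma_ke^{-\alpha(W_H-x)^+}, \tag{3}$$
with $W_H>W_L$ and $\alpha,\beta_k,\gamma_k>0$.

## III. OPTIMIZATION PROBLEM FORMULATION

### A. Power Control Policy and Cost

A stationary policy chooses the powers as a measurable function of the current queues, served set and channels.

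**Definition 1 (Admissible Policy).** A stationary policy is admissible if the queue process has a single recurrent class and $\sup_t\mathrm E\sum_kQ_k(t)<\infty$ from every initial state.

This is how we read [1, Definition 2] on a continuous state space. A recurrent class is a minimal nonempty closed set that the chain cannot leave, and the finite limit required there is taken to be a finite upper limit.

For fixed $\mathbf q,\pi$, let $\overline C^*(\mathbf q,\pi)$ be the infimum over admissible policies of
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm E\sum_k\big[c_k(Q_k(t))+p_k(t)\big]. \tag{4}$$

Put $\sigma=e^{-\alpha(W_H-W_L)/2}$ and $P_0=\frac12\big(\lambda_0e^{-1/\lambda_0}-E_1(1/\lambda_0)\big)$, where $\frac b2E_1(1/\lambda_0)=\mu_0$.

**Assumption 1 (Prices).** For every $k$,
$$\sigma^2<\beta_k/\gamma_k<\sigma^{-2},\qquad \beta_k>P_0+\sigma(\beta_k+\gamma_k), \tag{5a}$$
$$4\sigma^2\beta_k<\gamma_k. \tag{5b}$$

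Condition (5a) is [1, Assumption 3]. On $[W_L,W_H]$ the cost $c_k$ is strictly convex, with minimum $2\sigma\sqrt{\beta_k\gamma_k}$ at the interior point
$$Q_k^\circ=\frac{W_L+W_H}2+\frac1{2\alpha}\ln\frac{\beta_k}{\gamma_k}.$$
Thus (5b) says that $c_k(Q_k^\circ)<c_k(\infty)=\gamma_k$. It is not listed in [1]. However, [1] takes $Q_k^\circ$ to be the global minimizer of $c_k$ and presupposes an optimal policy. These two premises force (5b).

**Proposition 1 (Necessity of (5b)).** Assume (5a).

1. If $4\sigma^2\beta_k>\gamma_k$ for some $k$, then $c_k$ has no minimizer and part 2 of Theorem 1 below is false.
2. If $4\sigma^2\beta_k\le\gamma_k$ for all $k$, with equality for some $k$, then for small $\tau$ no admissible policy is optimal. Parts 1–3 of Theorem 1 and the limit $\overline C^*\to\tilde\theta$ remain true.

The proof is in Appendix E and is not needed for the main theorem.

### B. Exact and Approximate Bellman Equations

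The Bellman equation for a pair $(\theta,V)$ is
$$\tau\theta+V(\mathbf Q)=\mathrm E\min_{\mathbf p\ge0}\Big[\tau\sum_k\big(c_k(Q_k)+p_k\big)+V(\mathbf Q')\Big]. \tag{6}$$
The transversality condition requires, for every admissible policy and initial state,
$$\mathrm E\,V(\mathbf Q(T))/T\to0. \tag{7}$$
Every Lipschitz function satisfies (7). The approximate Bellman equation, for $V\in\mathcal C^1$, is
$$\theta=\mathrm E\min_{\mathbf p\ge0}\sum_k\Big[c_k(Q_k)+p_k+\frac{\partial V}{\partial Q_k}\big(r(g_k,p_k)-\mu(Q_k)\big)\Big]. \tag{8}$$

## IV. ASYMPTOTICALLY OPTIMAL POWER CONTROL

### A. Closed-Form Solution

For a slope $f\in\mathbb R$, the quantity $p+fr(g,p)$ is minimized by the water-filling power $p=(-bf-1/g)^+$, with $1/0=\infty$. For $f<0$ and $a=-bf$, the mean rate and mean power are
$$R(f)=b\xi E_1(1/a),\qquad P(f)=\xi\big(ae^{-1/a}-E_1(1/a)\big). \tag{9}$$
Both vanish for $f\ge0$. The contribution of user $k$ to (8) is therefore
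$$H_k(x,f)=c_k(x)+P(f)+f\,\big(R(f)-\mu(x)\big). \tag{10}$$
On $(-\infty,0]$, $R$ decreases continuously and strictly from $\infty$ to $0$. Define $\lambda(x)\le0$, $\lambda^\circ$ and $\tilde\theta_k$ by
$$R(\lambda(x))=\mu(x),\qquad \lambda^\circ=\lambda(W_L),\qquad\tilde\theta_k=c_k(Q_k^\circ)+P(\lambda^\circ). \tag{11}$$

**Theorem 1 (Closed-Form Solution and Its Accuracy).** Fix $\mathbf q,\pi$ and let Assumption 1 hold.

1. For $0\le x\le Q_k^\circ$, the equation $H_k(x,f)=\tilde\theta_k$ has exactly one root $\tilde f_k(x)$ in $(-\infty,\lambda(x)]$.
2. For $x>Q_k^\circ$, it has exactly one root $\tilde f_k(x)$ in $[\lambda(x),\infty)$.
3. The following pair satisfies (7) and (8):
$$\tilde\theta=\sum_k\tilde\theta_k,\qquad\tilde V(\mathbf Q)=\sum_k\int_{Q_k^\circ}^{Q_k}\tilde f_k(x)\,dx. \tag{12}$$
4. For all small $\tau$, (6) and (7) have a solution $(\theta^*,V^*)$ with $V^*(\mathbf Q^\circ)=0$ and $\theta^*=\overline C^*(\mathbf q,\pi)$. It has a minimizing policy that is admissible and optimal. Moreover, uniformly on bounded sets of $\mathbf Q$,
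$$\theta^*=\tilde\theta+o(1),\qquad V^*(\mathbf Q)=\tilde V(\mathbf Q)+o(1). \tag{13}$$
5. For all small $\tau$, the policy $p_k=\big(-b\tilde f_k(Q_k)-1/g_k\big)^+$ is admissible. Its average cost is $\theta^*+o(1)$.

Appendices A–D contain the complete proof.

*Remark 1 (Relation to [1]).* In [1], $(\theta^*,V^*)$ is by hypothesis the unique solution of (6) and (7), necessarily up to an additive constant in $V^*$. It is then the pair in part 4, so parts 1–4 give all of [1, Theorem 2]. The same holds if uniqueness is assumed only among solutions with an admissible minimizing policy. We do not prove uniqueness, and Theorem 1 does not use it.

*Remark 2 (Other Solutions).* For any $\theta_k<\tilde\theta_k$, the smallest root of $H_k(x,f)=\theta_k$ is bounded and continuous in $x$, by the argument of Appendix A. Integrating these roots gives further solutions of (7) and (8). These two properties alone, which are all that [1, Corollary 1] asks of the approximate solution, therefore cannot imply (13). What selects (12) is the change of root at $Q_k^\circ$, which makes the function $D$ below nonnegative.

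### B. Three Single-User Lemmas

Fix a user and drop the index $k$ from $c,H,\tilde f,Q^\circ,g,\beta,\gamma$. Define
$$\tilde v(x)=\int_{Q^\circ}^x\tilde f,\qquad D(x)=\int_{Q^\circ}^x(\tilde f-\lambda),\qquad\Delta(x)=H(x,\lambda(x))-\tilde\theta_k. \tag{14}$$
With $x'=x+\tau(r(g,p)-\mu(x))$, the Bellman operator and its residual are
$$\mathcal Tu(x)=\mathrm E\min_{p\ge0}\big[\tau(c(x)+p)+u(x')\big],\qquad Ju=\frac{\mathcal Tu-u}\tau-\tilde\theta_k. \tag{15}$$
Assumption 1 is in force in the following lemmas.

**Lemma 1 (Barriers).** The functions $\tilde f$ and $\lambda$ are bounded and uniformly continuous. The gap $\Delta$ is nonnegative, and it is bounded away from zero outside each neighborhood of $Q^\circ$. Also $D\ge0$, and $D(x)/x$ has a positive limit at infinity. For $0\le s\le1$,
$$H(x,\tilde f-sD')\ge\tilde\theta_k+s\Delta,\qquad H(x,\tilde f+sD')\le\tilde\theta_k-s\Delta. \tag{16}$$

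**Lemma 2 (Consistency).** If $u$ is $\ell$-Lipschitz, the minimum in (15) is attained, and every minimizer satisfies
$$p\le(b\ell-1/g)^+,\qquad|x'-x|\le\tau(\mu_0+b^2\ell g). \tag{17}$$
If, in addition, $u$ is fixed and $u'$ is uniformly continuous, then $Ju(x)=H(x,u'(x))-\tilde\theta_k+o(1)$ uniformly in $x$. This estimate also holds when the minimizer in (15) is replaced by the water-filling power for the slope $u'(x)$.

**Lemma 3 (Invariant Slope Bounds).** Let $\mathcal K$ be the convex set of Lipschitz functions $u$ such that, almost everywhere,
$$-A_-\le u'\le A_+,\qquad A_-(x)=K(1+e^{-\alpha x}),\quad A_+(x)=K(2-e^{-\alpha x}).$$
For a sufficiently large $K\ge\|\tilde f\|$, independent of $\tau$, the operator $\mathcal T$ maps $\mathcal K$ into itself for all small $\tau$.

These lemmas are proved in Appendices A, B and C, respectively.

## V. ASYMPTOTICALLY OPTIMAL CACHE CONTROL

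The cache control problem minimizes $\mathrm E_\pi[\overline C^*(\mathbf q,\pi)]$ plus a nonnegative storage cost. Let $\nu=\mu_0\ln2/B_W$. In [1], $\overline C^*$ is replaced by
$$\hat C(\mathbf q,\pi)=\sum_k\Big(\xi e^{-a_1+\nu/\xi}-(a_2+e)\xi+e+c_k(Q_k^\circ)\Big),$$
where $a_2=E_1(e^{-\nu})$ and $a_1=a_2-\nu\exp(-e^{-\nu})$.

**Corollary 1 (High SNR).** Suppose that the prices satisfy Assumption 1 for each $\nu$. Then
$$\lim_{\tau\to0}\ \sup_{\mathbf q,\pi}\frac{|\overline C^*-\hat C|}{\overline C^*}=O(\nu e^{-\nu})\qquad(\nu\to\infty). \tag{18}$$
In the same iterated limit, a cache vector optimized with $\hat C$ has vanishing relative loss.

Appendix F gives the proof. This recovers [1, Theorem 3 and Corollary 2], except that the error term is printed there with $\mu_0/B_W$ in place of $\nu$. Appendix F shows that (18) is sharp, so the factor $\ln2$ in the exponent is needed.

## VI. CONCLUSION

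Under Assumption 1, the closed form of [1] is asymptotically exact for short slots. The reason is that $\tilde v-sD$ and $\tilde v+sD$ are strict barriers away from the preferred queue length. The same barriers yield the stability of the optimal policy and of the water-filling policy.

## APPENDIX

### A. Proof of Lemma 1 and of Theorem 1, Parts 1–3

The function $H(x,\cdot)$ is an expected minimum of affine functions, so it is concave. Its supergradient $R(f)-\mu(x)$ is continuous and hence is its derivative. Thus $H(x,\cdot)$ increases strictly from $-\infty$ on $(-\infty,\lambda(x)]$. For $x>0$, it decreases strictly to $-\infty$ on $[\lambda(x),\infty)$. Its peak exceeds $\tilde\theta_k$ by
$$\Delta(x)=c(x)-c(Q^\circ)+P(\lambda(x))-P(\lambda^\circ).$$

For $x\ge W_L$ this equals $c(x)-c(Q^\circ)$. On $[W_L,W_H]$ it vanishes at $Q^\circ$ and is positive elsewhere. On $[W_H,\infty)$ it is at least $\gamma-c(Q^\circ)>0$, by (5b).

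To treat $x\le W_L$, note that $P(\lambda^\circ)\le P_0$. Indeed, water-filling minimizes the mean power at mean rate $\mu_0$, and any $\xi\ge1/2$ can imitate $\xi=1/2$ by discarding slots at random. Since $c(x)\ge\beta$ and $c(Q^\circ)\le\sigma(\beta+\gamma)$, (5a) gives $\Delta(x)\ge\beta-\sigma(\beta+\gamma)-P_0>0$. This proves the claim about $\Delta$, and parts 1 and 2.

The functions $c,\mu,\lambda$ extend continuously to the compact interval $[0,\infty]$, and $\tilde f(\infty)$ is defined by the same equation. The root $\tilde f$ is bounded, because $H\to-\infty$ uniformly in $x$ as $f\to-\infty$, and uniformly in $x\ge Q^\circ$ as $f\to+\infty$. Its graph is closed, because the two roots coincide at $Q^\circ$. So $\tilde f$ is continuous on $[0,\infty]$. Both $\tilde f$ and $\lambda$ are therefore uniformly continuous on $[0,\infty)$. In particular $\tilde V$ is $\mathcal C^1$ and Lipschitz. The minimum in (8) separates over the users, and part 3 follows.

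The derivative $D'=\tilde f-\lambda$ has the sign of $x-Q^\circ$, and $D'(\infty)>0$ because $\Delta(\infty)>0$. This gives the claims about $D$. The first inequality in (16) is concavity between $\tilde f$ and $\lambda$. The second follows from the first and from
$$H(x,\tilde f-sD')+H(x,\tilde f+sD')\le2H(x,\tilde f)=2\tilde\theta_k.\qquad\blacksquare$$

### B. Proof of Lemma 2

Since $\partial r/\partial p=b/(p+1/g)$, the objective in (15) is strictly increasing for $p>(b\ell-1/g)^+$. Together with $r\le bgp$, this gives attainment and (17). The water-filling power for $u'(x)$ lies in the same range.

Let $G=\mu_0+b^2\ell g$, and let $\omega\le2\ell$ be the modulus of continuity of $u'$. For every power in that range,
$$|u(x')-u(x)-u'(x)(x'-x)|\le\tau G\,\omega(\tau G).$$
By dominated convergence, $\mathrm E[G\omega(\tau G)]\to0$. $\blacksquare$

### C. Proof of Lemma 3

Take $K\ge e^{12\mu_0/b}/b$. Fix $u\in\mathcal K$ and $g$, and consider the $2K$-Lipschitz function
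$$U(z)=\min_{p\ge0}\big[\tau p+u(z+\tau r(g,p))\big].$$
Let $z>0$ be a point of differentiability. Let $p$ be a minimizer at $z$, with rate $r$ and endpoint $y=z+\tau r$. We bound $U$ near $z$ in two ways.

- Keeping the power fixed gives $U(\zeta)-U(z)\le u(y+\zeta-z)-u(y)$. Hence $-A_-(y)\le U'(z)\le A_+(y)$.
- For $g>0$, keeping the endpoint fixed gives $U(\zeta)\le\tau\big(e^{(y-\zeta)/(b\tau)}-1\big)/g+u(y)$ for $\zeta\le y$, with equality at $z$. Hence $U'(z)\ge-e^{r/b}/(bg)$, with equality if $p>0$.

In particular, either $y=z$ or $U'(z)<0$. Since $A_-$ is decreasing, it follows that $-A_-(z)\le U'(z)\le A_+(z)$. If $g\ge1$, the lower bound improves to $-A_-(z+12\mu_0\tau)$, because either $r\ge12\mu_0$ or $U'(z)\ge-K$. The event $g\ge1$ has probability $\xi/e>1/6$.

Now put $z=x-\tau\mu(x)$ and $h=\alpha\mu_0\tau$. For almost every $x$,
$$(\mathcal Tu)'(x)=\tau c'(x)+(1-\tau\mu'(x))\,\mathrm E\,U'(z).$$
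Here $0<1-\tau\mu'\le1$, and $|c'(x)|\le Ce^{-\alpha x}$ for a constant $C$.

The second term is at most $A_+(x)-Khe^{-\alpha x}$ if $x>W_L$, and at most $A_+(x)-K\tau\mu_0/W_L$ if $x<W_L$. For small $h$ it is at least
$$-K-Ke^{-\alpha x}\,\frac{5e^h+e^{-11h}}6\ \ge\ -A_-(x)+\frac{Kh}2e^{-\alpha x},$$
since the fraction on the left is $1-h+O(h^2)$. All three margins absorb $\tau c'(x)$ once $K\ge(C/\mu_0)\max(2/\alpha,W_L)$. $\blacksquare$

### D. Proof of Theorem 1, Parts 4 and 5

The operator $\mathcal T$ is monotone and commutes with adding constants. Hence $\|\mathcal Tu-\mathcal Tv\|\le\|u-v\|$. For the same reason, it obeys a *maximum principle*: if $u-v$ has a global maximum at $x$, then $Ju(x)\le Jv(x)$.

For each fixed $s\in(0,1]$, Lemmas 1 and 2 give, uniformly in $x$,
$$J\tilde v=o(1),\qquad J(\tilde v-sD)\ge s\Delta-o(1),\qquad J(\tilde v+sD)\le-s\Delta+o(1). \tag{19}$$

*Step 1: A contraction.* The set $\{u\in\mathcal K:\|u-\tilde v\|<\infty\}$ is convex, contains $\tilde v$, and is complete in the uniform distance. For $\delta>0$, Lemma 3 and (19) show that
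$$u\mapsto\frac{\mathcal Tu-\tau\tilde\theta_k+\delta\tilde v}{1+\delta}$$
is a contraction of this set. Let $u_\delta$ be its fixed point, and put $w=u_\delta-\tilde v$. Then $w$ is bounded and $3K$-Lipschitz. The fixed point equation gives $\tau Ju_\delta=\delta w$ and $(1+\delta)\|w\|\le\|w\|+\tau\|J\tilde v\|$. Therefore
$$\|Ju_\delta\|\le\|J\tilde v\|=o(1). \tag{20}$$

*Step 2: The comparison.* Since $w$ is bounded and $D\to\infty$, the function $w-sD$ attains its maximum at some $x_+$, and $w+sD$ attains its minimum at some $x_-$. The maximum principle, (19) and (20) give
$$s\Delta(x_\pm)\le o(1).$$
Hence $x_\pm\to Q^\circ$ as $\tau\to0$, uniformly in $\delta$. Because $D\ge0$,
$$w(x_-)-sD(x)\le w(x)\le w(x_+)+sD(x).$$
The Lipschitz bound on $w$ now yields, uniformly in $x$ and $\delta$,
$$|u_\delta(x)-u_\delta(Q^\circ)-\tilde v(x)|\le sD(x)+o(1). \tag{21}$$

*Step 3: Removing $\delta$.* Fix $\tau$. The functions $u_\delta-u_\delta(Q^\circ)$ are $2K$-Lipschitz. The functions $Ju_\delta=\delta w/\tau$ are bounded by (20), and their Lipschitz constants tend to zero with $\delta$. By the Arzelà–Ascoli theorem, along some sequence $\delta\to0$ the former converge locally uniformly to a function $v^*$, and the latter to a constant. Write this constant as $\theta_k^*-\tilde\theta_k$.

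By (17) and dominated convergence, $Ju_\delta\to Jv^*$ pointwise. Thus, for each fixed $s\in(0,1]$,
$$\mathcal Tv^*=v^*+\tau\theta_k^*,\qquad|\theta_k^*-\tilde\theta_k|\le\|J\tilde v\|,\qquad|v^*-\tilde v|\le sD+o(1). \tag{22}$$
Set $\theta^*=\sum_k\theta_k^*$ and $V^*(\mathbf Q)=\sum_kv_k^*(Q_k)$. The minimum in (6) separates over the users, so this pair solves (6). Since $V^*$ is Lipschitz, it satisfies (7). Letting $\tau\to0$ and then $s\to0$ in (22) proves (13).

*Step 4: Admissibility and cost.* Take either $v=v^*$ with the smallest minimizing power, or $v=\tilde v$ with the water-filling power. Both policies satisfy (17) with $\ell=2K$. By (22) or Lemma 2, respectively, both satisfy
$$\mathrm E\big[\tau(c(x)+p)+v(x')\big]-v(x)=\tau\big(\tilde\theta_k+o(1)\big) \tag{23}$$
uniformly in $x$.

Put $Y=v-\tilde v+D$. For small $\tau$, (22) with $s=1/2$ gives $Y\ge D/2-1$. Combining (23) with the middle inequality of (19) at $s=1$ gives, for some $\kappa>0$,
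$$\mathrm EY(x')-Y(x)\le-\tau\big(\Delta(x)-o(1)\big)\le-\kappa\qquad(x\ge W_H).$$
By (17), $|Y(x')-Y(x)|$ is at most a constant times $1+g$, which has a finite exponential moment. Using $e^y\le1+y+y^2e^{|y|}$, we obtain for small $\varepsilon>0$ and a constant $C_1$
$$\mathrm Ee^{\varepsilon Y(x')}\le(1-\varepsilon\kappa/2)\,e^{\varepsilon Y(x)}+C_1\qquad(x\ge0).$$
Iteration bounds $\mathrm Ee^{\varepsilon Y(Q(t))}$ uniformly in $t$. Since $D$ grows linearly, $\mathrm EQ(t)$ is bounded.

With positive probability all gains are below $1/(2bK)$, and then no power is used. A long run of such slots brings $\mathbf Q$ arbitrarily close to the origin. So every nonempty closed set that the chain cannot leave contains the origin, and the intersection of these sets is the only recurrent class. Both policies are therefore admissible.

Finally, sum (6) along any admissible policy and use (7). The average cost is at least $\theta^*$, with equality for the minimizing policy. This completes part 4. Summing (23) with $v=\tilde v$ proves part 5. $\blacksquare$

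### E. Proof of Proposition 1

In case 1, $c$ decreases at infinity to its unattained infimum $\gamma<c(Q^\circ)$. So $\Delta(x)<0$ for large $x$, and $H(x,f)=\tilde\theta_k$ has no root.

In case 2, the proof of parts 1–3 is unchanged, since it needs only $\Delta\ge0$ and $\Delta(Q^\circ)=0$. Appendix D applies to each user who satisfies (5b). It remains to show that, for a user with $c(\infty)=c(Q^\circ)$ and fixed small $\tau$, the infimum cost is $\tilde\theta_k$ and is not attained.

*Upper bound.* We use a two-level policy of the type in [12]. Apply water-filling with slope $\lambda^\circ-\varepsilon$ below a level $N>W_L$, and with slope $\lambda^\circ+\varepsilon$ otherwise. The drift points toward $N$ and is bounded away from zero. Admissibility follows as in Step 4, with $Y(x)=x$. Moreover,
$$\mathrm E(x'-N)^2\le(x-N)^2-\kappa|x-N|+C_2,$$
with $\kappa>0$ and $C_2$ independent of $N$. So the long-run average of $\mathrm E|Q-N|$ is at most $C_2/\kappa$. As $N\to\infty$, the upper limit of the cost is therefore at most $c(\infty)+P(\lambda^\circ-\varepsilon)$. This tends to $\tilde\theta_k$ as $\varepsilon\to0$.

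*Strict lower bound.* Let $\Lambda=\tilde v-D$, $x_0=(W_L+Q^\circ)/2$ and $g_0=1/(2b|\lambda^\circ|)$. For any choice of powers,
$$\mathrm E\Big[c(x)+p+\frac{\Lambda(x')-\Lambda(x)}\tau\Big]\ge\tilde\theta_k+\tfrac12\Delta(x)+\tfrac12\mathrm E\big[p\,1(g\le g_0,\ x\ge x_0)\big].$$
For $x<x_0$ this follows from $J\Lambda=\Delta+o(1)$. For $x\ge x_0$, the function $\Lambda$ has constant slope $\lambda^\circ$ along the step. When $g\le g_0$, the quantity $p+\lambda^\circ r$ has minimum zero and is at least $p/2$, which gives the last term.

Suppose that the lower limit of this user's average cost is at most $\tilde\theta_k$ under an admissible policy. Summing the inequality shows that the time averages of its last two terms vanish along a subsequence of horizons. Since $\mathrm EQ(t)$ is bounded, the first forces $Q(t)$ to lie arbitrarily near $Q^\circ$ in all but a vanishing expected fraction of slots. The second then forces a drop of nearly $\mu_0\tau$ in a positive fraction of slots. This is a contradiction. $\blacksquare$

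### F. Proof of Corollary 1

The closed graph argument of Appendix A gives joint continuity of $\tilde f,\lambda,\Delta$ in $(x,\xi)\in[0,\infty]\times[1/2,1]$. Also, $g$ is stochastically dominated by a unit exponential variable. The estimates of Appendices B–D are therefore uniform in $\xi$, so $\overline C^*\to\tilde\theta$ uniformly in $\mathbf q,\pi$.

Let $\gamma_E$ be Euler's constant and $Z=e^{\gamma_E+\nu/\xi}$. The expansion $E_1(z)=-\ln z-\gamma_E+O(z)$, with (9) and (11), gives
$$-b\lambda^\circ=Z+O(1),\qquad a_1=-\gamma_E+\nu e^{-\nu}+O(e^{-\nu}),\qquad a_2=O(\nu).$$
Hence $\tilde\theta_k=c_k(Q_k^\circ)+\xi Z+O(\nu)$, and
$$\tilde\theta-\hat C=2M\xi Z\big(\nu e^{-\nu}+O(e^{-\nu})\big)+O(\nu).$$
Since $Z\ge e^\nu$, this proves (18). A uniform relative error $\varepsilon<1$ in $\hat C$ changes the optimized cache objective by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$, which gives the second claim.

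For sharpness, take $\xi=1/2$, $\sigma=1/4$ and $\beta_k=\gamma_k=3P_0$. Assumption 1 holds, and both $\tilde\theta$ and $Z$ have order $e^{2\nu}$. The relative error then has exact order $\nu e^{-\nu}$. $\blacksquare$
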